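# THE MIXABILITY OF FOLLOW-THE-PERTURBED-LEADER WITH INDEPENDENT NOISE ON FACTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Follow-the-perturbed-leader with Gumbel noise on the variables needs one optimizer call per sample. In exchange, its regret bound against a mixable loss is $k$ times that of exponential weights, where $k$ bounds the fractional certificate complexity of the losses. We ask how far this price falls when the noise sits on factors of at most $r$ variables, independently across factors. On $n$ binary variables, for a fixed noise law, a constant step and the worst case over all horizons, the optimal price is $1+\min\{k/r,\,n/r^2\}$ up to a factor $O(\log^3 n)$, and up to a constant when $k\ge n/r$. The upper bound perturbs parity checks by Gumbels. The lower bound allows every law on every factor. For unrestricted losses, factors of size $\Theta(\sqrt n)$ are thus necessary and sufficient for such noise to match exponential weights within a constant. The customary scheme, one Gumbel per configuration of each factor, needs factors of size $\Omega(n)$.

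## 1 INTRODUCTION

Follow-the-perturbed-leader adds noise to the cumulative losses and passes the result to an optimizer (Hannan, 1957; Kalai & Vempala, 2005). Perturb-and-MAP does the same to the energy of a graphical model (Papandreou & Yuille, 2011; Hazan & Jaakkola, 2012). Against an $\eta$-mixable loss on $n$ binary variables, the benchmark for this device is exponential weights, whose regret never exceeds $n\log 2/\eta$ (Vovk, 1998). Anonymous (2026) showed that with one Gumbel per variable-value pair the learning rate must be divided by the fractional certificate complexity of what the loss reads. The regret bound grows by the same factor, to $n^2\log 2/\eta$ for unrestricted losses.

That theorem is exact for one noise. A graphical model also has factors on several variables, and these can be perturbed too. The first attempt groups the variables into blocks of size $r$ and draws a Gumbel for each configuration of each block. For unrestricted losses this lowers the price from $n$ to $n/r$. For a loss that reads $k$ variables from different blocks, the price stays at $k$.

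We ask for the smallest price over all noises that are independent across factors of size $r$. Blocks turn out to be off by a factor of about $r$ in both cases. The improvement comes from perturbing only the parity of each factor, and we show that no other choice of factors or laws does substantially better.

### 1.1 Our Results

A noise has *order* $r$ if it is a sum of independent random tables, each indexed by the configurations of at most $r$ variables. Entries of one table may be dependent. The *temperature* of a readout is the factor by which the step of exponential weights is divided, and the regret is at most the temperature times the *range* of the noise, divided by $\eta$.

We construct one noise of order $r$ whose range is no larger than that of exponential weights on the full product. Under it, every readout $M$ on every decision set has temperature

$$O\Big(1+\min\Big\{\mathrm{FC}(M),\ \frac{\mathrm{FC}(M)\log^3 n}{r},\ \frac{n}{r^2}\Big\}\Big),$$

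where $\mathrm{FC}$ is fractional certificate complexity (Theorem 1). The noise does not depend on the readout or on the energies of the model.

In the other direction, every noise of order $r$ on $\{0,1\}^n$ has worst-case regret $\Omega(1+\min\{k/r,n/r^2\})$ times that of exponential weights, already against losses that read $k$ variables each (Theorem 2). The two bounds agree up to logarithmic factors, and for unrestricted losses the optimal regret is $\Theta((n+n^2/r^2)/\eta)$ (Corollary 1). At $r=1$, no independent noise on the variables improves on the Gumbel by more than a constant. A noise tailored to a single readout on a product also meets a limit: its temperature times its range is at least $\lfloor \mathrm{FC}(M)/r\rfloor^2/63$.

A Gumbel for every configuration of every factor cannot reach these rates, however the factors overlap and however they are scaled (Theorem 3). For unrestricted losses its price is at least $n/r$, so disjoint blocks are exactly optimal in that class when $r$ divides $n$. For $k\le n/r^2$ its price is $\Omega(k)$.

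The upper bounds assume an optimizer that accepts the added factors, which may make its task harder. The regret lower bounds concern a fixed law and a constant step, and they use the unbounded horizon. Noise that is dependent across factors is outside their scope.

Section 2 defines the model, Section 3 gives the construction and Section 4 the lower bounds. The proofs are in Appendices A to D.

### 1.2 Related Work

The closest work is Anonymous (2026), which treats unit-scale Gumbels on the variables. We take from it the temperature, the translation of noise along a certificate, the passage from a growth rate to mixability, and the use of a two-round cycle of losses. It credits the translation to Wang et al. (2022). Appendix A adapts these arguments to unequal scales.

Perturbing shared features of the actions is the method of oracle-efficient online learning (Syrgkanis et al., 2016; Dudík et al., 2020; Wang et al., 2022). The bound of Dudík et al. is $O(N\sqrt T)$ for $N$ binary features that separate the actions, and the cube needs $N\ge n$. Without additional structure an optimization oracle does not make learning efficient (Hazan & Koren, 2016). For linear rewards, Negrea et al. (2026) show that anisotropic Gaussian noise can beat isotropic noise by a polynomial factor. Our question concerns nonlinear losses, bounded regret and a limit on the size of each factor.

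Perturbations of pairs and of larger sets of variables appear in the first papers on perturb-and-MAP (Papandreou & Yuille, 2011; Hazan & Jaakkola, 2012). Parities have been combined with MAP solvers as hard constraints, in order to estimate partition functions from many calls (Ermon et al., 2013; 2014). Here they are soft terms in a single call.

Two ideas in the construction come from coding theory. Sparse checks detect a small change because many of them meet it exactly once (Gallager, 1962; Sipser & Spielman, 1996). Checks on nested blocks let a single coordinate be certified cheaply, as in the relaxed locally correctable codes of Kumar & Mon (2024). The lower bound uses the generalized Hölder inequality of Finner (1992), in the manner of the tail bound for read-$k$ families (Gavinsky et al., 2015).

## 2 Setting

This section defines noise of order $r$ and the quantities by which it is judged. Logarithms are natural, $n\ge2$, and $k,r\in[n]$. The letters $c$ and $C$ denote positive absolute constants.

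A *decision set* $V$ is a nonempty finite set of $n$-tuples, called actions. It is a *product* if it contains every combination of the values of its variables. A *readout* is a map $M$ from $V$ onto a set $Y$ of outputs. Write $\Delta(u,v)=\{i:u_i\ne v_i\}$. A *fractional certificate* at $v$ is a vector $z\ge0$ with $\sum_{i\in\Delta(u,v)}z_i\ge1$ whenever $M(u)\neq M(v)$. The complexity $\mathrm{FC}(M)$ is the maximum over $v$ of the least value of $\sum_i z_i$ (Tal, 2013; Gilmer et al., 2013). A loss $\ell:V\to[0,\infty)$ is itself a readout, and $\mathrm{FC}(\ell)\le k$ if it depends on at most $k$ variables.

**Definition 1 (noise of order $r$).** A noise of order $r$ is a random function

$$\Xi(v)=\sum_j f_j(v_{S_j}),$$

where the finitely many *factors* $S_j\subseteq[n]$ are fixed sets of size at most $r$ and the real-valued *tables* $f_j$ are independent. Its *range* is $\Gamma:=\max_v\mathbb E[\max_u\Xi(u)-\Xi(v)]$.

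At scores $x\in\mathbb R^V$ the *winner* is the maximizer of $x_v+\Xi(v)$, with ties broken by a fixed order. Its distribution is $p(x)$. For base scores $\theta\in\mathbb R^V$ and output scores $s\in\mathbb R^Y$, take $x_v=\theta_v+s_{M(v)}$. We write $p_y(\theta,s)$ for the probability that the winner has output $y$, and $A_\theta(s)$ for the expected maximum.

**Definition 2 (temperature; Anonymous, 2026).** For a noise with integrable tables, a number $\kappa>0$ is *admissible* for $M$ if

$$A_\theta(s+g)-A_\theta(s)\le\frac1\kappa\log\sum_y p_y(\theta,s)e^{\kappa g_y}\qquad\text{for all }\theta,s,g. \tag{1}$$

The temperature $\kappa^*(M)$ is the infimum of the admissible numbers.

The learner starts at $x_1=\theta$. In round $t$ it pays the mix loss

$$m_t=-\frac1\eta\log\sum_v p_v(x_t)e^{-\eta\ell_t(v)}$$

and moves to $x_{t+1}=x_t-\alpha\ell_t$. Its regret is $\sum_t m_t-\min_v\sum_t\ell_t(v)$.

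Because (1) holds at every base score, the readout may change from round to round. If $\kappa$ is admissible for every $\ell_t$ and $\alpha=\eta/\kappa$, then the expected maximum falls by at least $\alpha m_t$ in round $t$. Summing over the rounds gives, for every action $v$,

$$\sum_t m_t-\sum_t\ell_t(v)\le\frac{\kappa}{\eta}\Big(\Gamma+\max_u\theta_u-\theta_v\Big). \tag{2}$$

Replacing $\ell_t$ by $\eta\ell_t$ and $\Xi$ by $(\eta/\alpha)\Xi$ reduces the game at $\theta=0$ to $\alpha=\eta=1$ and multiplies the regret by $\eta$. An optimization over noises therefore includes the choice of the step.

**Definition 3 (price).** Let $V=\{0,1\}^n$, $\theta=0$ and $\alpha=\eta=1$. Let $R_k(\Xi)$ be the supremum of the regret over all finite sequences of losses with $\mathrm{FC}(\ell_t)\le k$. The *price* is

$$\Pi(n,k,r):=\inf_{\Xi\text{ of order }r}\ \frac{R_k(\Xi)}{n\log2}.$$

The case $k=n$ leaves the losses unrestricted. Anonymous (2026, Theorem 1) proves that a standard Gumbel on every variable-value pair of a product gives $\kappa^*(M)=\mathrm{FC}(M)$. That noise has range $\log|V|$, so (2) yields $\Pi(n,k,1)\le k$.

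## 3 Noise on Checks

This section constructs the noise. Let the variables take values in $\mathbb Z_Q$, with $Q\ge2$. A *check* is a set $S_j\subseteq[n]$ together with a scale $\sigma_j>0$. Its value at $v$ is $\chi_j(v)=\sum_{i\in S_j}v_i \bmod Q$. A family of checks defines the noise

$$\Xi(v)=\sum_j\sigma_j\,\xi_j(\chi_j(v)), \tag{3}$$

where the $\xi_j(a)$ are independent standard Gumbels. The maximum of $Q$ such variables has mean $\log Q$ above that of one, so $\Gamma\le\log Q\sum_j\sigma_j$.

**Theorem 1 (the temperature of checks).** *Put $\Lambda:=\log(2r)\log^2(2n/r)$. There is a noise of the form (3), with checks of size at most $r$, such that on every decision set $V\subseteq\mathbb Z_Q^n$ its range is at most $n\log Q$ and every readout $M$ has*

$$\kappa^*(M)\le C\Big(1+\min\Big\{\mathrm{FC}(M),\ \frac{\Lambda\,\mathrm{FC}(M)}{r},\ \frac n{r^2}\Big\}\Big).$$

The range gives a budget of $n$ for the sum of the scales. A full table on $r$ variables adds $r\log Q$ to the range at unit scale, whereas a check adds at most $\log Q$. The $n/r$ checks of a partition can therefore each have scale $r$. A certificate with weight one on each of them blocks every change of a single variable. Its cost is weight divided by scale, which is $n/r^2$.

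Two changes inside one check can cancel, so more checks are needed. We use one *layer* of checks for each dyadic size $d$ of the set $\Delta(u,v)$. A layer consists of a bounded number of random partitions, and a set of size $d$ meets $\Omega(d)$ of their parts exactly once. Each check then needs weight only $O(1/d)$. With suitable part sizes, the costs of the layers form two geometric series. One is dominated by $d=1$ and gives $n/r^2$. The other is dominated by $d\approx n$ and gives a constant.

These layers ignore the certificates of $M$. To use a certificate that weights variable $i$, we need a light set of checks that detects every small $\Delta$ containing $i$. Place $i$ in nested blocks of sizes proportional to $r,2r,4r,\dots$. Either $\Delta$ has $\Omega(n/r)$ elements, or at some level $t$ it has between $2^t$ and $2^{t+1}$ elements in the block of $i$. In the first case the layers for large $d$ detect it at constant cost, shared by all variables. In the second case a constant fraction of the checks of that block detect it. Each level has only $O(n\log(2r)/r)$ checks, so their scale can be $r$ up to logarithmic factors, and this divides the cost of every certificate by the same amount (Appendix B).

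Theorem 1 also applies at the $\sqrt T$ rate. For losses in $[0,1]$, Hoeffding's lemma bounds the expected loss of the winner by $m_t+\eta/8$. On the cube with $r=\lceil\sqrt n\rceil$, tuning $\eta$ in (2) gives expected regret $O(\sqrt{nT})$ with one call per round.

## 4 Lower Bounds

This section shows that other laws and other factors cannot improve much on checks, and that full Gumbel tables fall short of them.

**Theorem 2 (every noise of order $r$).** *Let $\Xi$ be a noise of order $r$.*

(a) *On $\{0,1\}^n$,*
$$R_k(\Xi)\ \ge\ \max\Big\{n\log2,\ \frac1{63}\Big\lfloor\frac nr\Big\rfloor\min\Big\{k,\Big\lfloor\frac nr\Big\rfloor\Big\}\Big\},$$
*and losses that read at most $k$ variables each suffice to force this.*

(b) *If $V$ is a product and the tables are integrable, then every $\kappa$ admissible for a readout $M$ satisfies $\kappa\Gamma\ge\lfloor\mathrm{FC}(M)/r\rfloor^2/63$.*

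The proof bounds one quantity from both sides. Fix an action $v$, and let $\lambda$ be the typical fluctuation of the noise between $v$ and a random opponent. In (a) the opponent is a neighbor of $v$, and in (b) it is drawn from the dual of the certificate program. Each factor sees few opponents, so about $n/r$ of them, or $\mathrm{FC}(M)/r$ in (b), behave as if they were independent.

This has two consequences. The gains from moving towards these opponents add up in a hybrid action, so the range is at least of order $\lambda n/r$. Also, the probability that $v$ beats $m\le n/r$ of them changes by a factor $e^{\Omega(m)}$ when its score moves by $O(\lambda)$. Bounded regret allows a factor of only $e^{O(\lambda)}$, so $\lambda=\Omega(m)$. Multiplying the two estimates gives the theorem (Appendix C).

Theorem 1, inequality (2) and Theorem 2(a) determine the price.

**Corollary 1 (the price of order $r$).** *For all $n\ge 2$ and $k,r\in[n]$,*

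$$c\Big(1+\min\Big\{\frac kr,\frac n{r^2}\Big\}\Big)\le\Pi(n,k,r)\le C\Big(1+\min\Big\{k,\frac{\Lambda k}r,\frac n{r^2}\Big\}\Big).$$

*In particular $\Pi(n,k,1)=\Theta(k)$, and $\Pi(n,k,r)=\Theta(1+n/r^2)$ whenever $k\ge n/r$.*

Say that a noise has *full Gumbel tables* if each $f_j$ is a scale $\sigma_j>0$ times an independent standard Gumbel for every configuration of $S_j$.

**Theorem 3 (full tables).** *Let $\Xi$ be a noise of order $r$ on $\{0,1\}^n$ with full Gumbel tables.*

(a) *$R_n(\Xi)\ge n^2\log2/r$. When $r$ divides $n$, disjoint blocks at scale $n/r$ attain this.*

(b) *If $k\le n/r^2$, then $R_k(\Xi)\ge nk/480$.*

With full tables the range charges each variable the largest scale of a factor that contains it. The same scale governs the tail of the noise when that variable changes, and the Cauchy–Schwarz inequality gives (a). For (b), the range also limits the number of factors of large scale. Hence there are $\Omega(k)$ variables of which no such factor contains more than four (Appendix D).

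## 5 Conclusion

For a constant step and noise that is independent across factors of size $r$, the price of one optimizer call on the cube is $1+\min\{k/r,n/r^2\}$ up to logarithmic factors. For unrestricted losses it is $\Theta(1+n/r^2)$. On single variables, changing the law of the noise gains at most a constant. On larger factors the gain depends on what is perturbed, and checks beat full Gumbel tables by a factor as large as order $r$.

Two questions remain. We do not know how much of the factor $\Lambda$ is necessary when $k<n/r$. The checks are also obtained by a probabilistic argument, and we have no explicit family with the same bounds.

## A Certificates on Checks

This appendix turns weights on checks into a bound on the temperature, following Theorems 1(a) and 2(b) of Anonymous (2026). Weights $w_j\ge0$ *detect* a set $\Delta$ if

$$\sum_{j:\,|S_j\cap\Delta|=1}w_j\ge1.$$

Their *cost* is $\sum_j w_j/\sigma_j$.

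**Lemma A.1 (cost bounds temperature).** *Suppose the checks of (3) include all singletons. Let $\kappa>0$, and suppose that at every action $v$ some weights of cost at most $\kappa$ detect $\Delta(u,v)$ for all $u$ with $M(u)\ne M(v)$. Then $2\kappa$ is admissible for $M$.*

*Proof.* The singletons make the winner almost surely unique. Hence $p(\theta,\cdot)$ is continuous and equals $\nabla A_\theta$.

Fix $v$ with output $y$, its weights $w$, and $\tau\ge0$. Add $\tau w_j/\sigma_j$ to $\xi_j(\chi_j(v))$ for every $j$. No difference $\Xi(v)-\Xi(u)$ decreases. A check that meets $\Delta(u,v)$ exactly once has $\chi_j(u)\neq\chi_j(v)$, so the difference grows by at least $\tau$ when $M(u)\ne y$. Thus, if $v$ wins at output scores $s+\tau e_y$ before the translation, it wins at $s$ after it.

The logarithm of the Gumbel density has derivative at least $-1$. The translation therefore multiplies the joint density by at least $e^{-\kappa\tau}$. Summing over the actions of output $y$ gives

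$$p_y(\theta,s+\tau e_y)\le e^{\kappa\tau}p_y(\theta,s). \tag{A.1}$$

Convolve $A_\theta$ with a smooth, compactly supported probability density. Call the result $A$, with gradient $p$ and Hessian $H$. Averaging preserves (A.1), so $H_{yy}\le\kappa p_y$. It also preserves two other facts: $p$ is unchanged by a common shift of the scores, and $p_y$ is nonincreasing in $s_{y'}$ for $y'\ne y$. So $H$ has zero row sums and nonpositive entries off the diagonal. With $\bar g=\langle p,g\rangle$,

$$g^\top Hg=\sum_{\{y,y'\}}(-H_{yy'})(g_y-g_{y'})^2\le2\sum_yH_{yy}(g_y-\bar g)^2\le2\kappa\operatorname{Var}_p(g).$$

Put $\beta=2\kappa$ and $\Phi(\zeta)=\exp(\beta A(\beta^{-1}\log\zeta))$ on the positive orthant. This function is homogeneous of degree one, and

$$\nabla^2\Phi=\frac{\Phi}{\beta}\operatorname{diag}(\zeta)^{-1}\big[H-\beta(\operatorname{diag}(p)-pp^\top)\big]\operatorname{diag}(\zeta)^{-1}\preceq0.$$

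Concavity and homogeneity give $\Phi(\zeta')\le\langle\nabla\Phi(\zeta),\zeta'\rangle$. At $\zeta=e^{\beta s}$ and $\zeta'=e^{\beta(s+g)}$ this is (1) for $A$ with constant $\beta$. Shrinking the support of the density to a point proves it for $A_\theta$. □

## B Proof of Theorem 1

This appendix builds one layer of checks and then assembles the layers in four groups.

**Lemma B.1 (one layer).** *Let $N,d,b$ be positive integers with $N\ge128db$, and put*

$$D=\Big\lceil\frac{4\log(3eN/d)}{\log(N/(64db))}\Big\rceil.$$

*There are $D\lceil N/b\rceil$ subsets of $[N]$, each of size at most $b$, such that the weight $2/(Dd)$ on each detects every $\Delta\subseteq[N]$ with $d\le|\Delta|<2d$. The total weight is $2\lceil N/b\rceil/d$.*

*Proof.* Fix a partition of $[N]$ into $\lceil N/b\rceil$ parts of size at most $b$. Take the parts of its images under $D$ independent uniform permutations.

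Fix $\Delta$ of size $a\in[d,2d)$. In each partition reveal the positions of its elements one at a time. Call a placement a *collision* if its part already holds an element of $\Delta$. Given the past, a collision has probability at most $ab/(N-a)\le4db/N$. The probability of more than $Da/4$ collisions among the $Da$ placements is therefore at most

$$2^{Da}(4db/N)^{Da/4}=(64db/N)^{Da/4}\le(3eN/d)^{-a}.$$

There are at most $(eN/d)^a$ sets of size $a$, and $\sum_{a\ge1}3^{-a}<1$. So some choice of permutations gives every such $\Delta$ at most $Da/4$ collisions.

The number of elements that share their part is at most twice the number of collisions. Hence at least $Da/2\ge Dd/2$ parts meet $\Delta$ exactly once. □

For $b=1$ the singletons give the same conclusion with $D=1$, without any condition on $N$.

*Proof of Theorem 1.* We define four groups of checks. In each group the scales sum to $n$, and all Gumbels are independent.

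**Singletons.** Take every singleton at scale 1. A fractional certificate at $v$, used as weights, detects all the required sets at cost at most $\mathrm{FC}(M)$.

**Global layers.** For every power of two $d\le n$, take a layer with $N=n$ and

$$b=b_d:=\max\big\{1,\ \min\{r,\lfloor(n/d)^{2/3}/128\rfloor\}\big\}.$$

If $b_d>1$, then $n/(64db_d)\ge2(n/d)^{1/3}$, so Lemma B.1 applies with $D\le13$. The layer thus has $K_d\le26n/b_d$ checks and total weight $W_d\le4n/(b_dd)$. Since $b_d\ge\min\{r,(n/d)^{2/3}/256\}$,

$$\sqrt{K_dW_d}\le C\Big(\frac n{r\sqrt d}+n^{1/3}d^{1/6}\Big). \tag{B.1}$$

Summing the two geometric series gives $Z:=\sum_d\sqrt{K_dW_d}\le C(n/r+\sqrt n)$.

Give layer $d$ the scale $(n/Z)\sqrt{W_d/K_d}$, so that the scales of the group sum to $n$. The weights of all layers together detect every nonempty set. Their cost is $Z^2/n\le C(1+n/r^2)$.

If $n\le128r$, this cost is bounded by a constant and we omit the remaining groups. Otherwise let $J$ be the least integer with $n':=128r2^J\ge n$. Then $n'<2n$ and $J+1\le\log_2(n/r)$.

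**Layers for large sets.** Take a second copy of the global layers with $d\ge2^{J+1}$. These have $d\ge n/(64r)$, so by (B.1) their values of $\sqrt{K_dW_d}$ sum to at most $C\sqrt n$. Scaled as above, they detect every set of size at least $2^{J+1}$ at cost at most $C$.

**Nested layers.** For $t=0,\dots,J$, cut $[n']$ into consecutive blocks of size $128r2^t$. On each block take the layer of Lemma B.1 with $d=2^t$ and $b=r$, and delete the elements larger than $n$ from its checks. All these layers have the same $D\le C\log(2r)$, and each has total weight 256. The group has $K=(J+1)Dn'/r$ checks, and each receives the scale $n/K$.

For a variable $i$, let $P_t(i)$ be its block at level $t$. Let $w^{(i)}$ consist of the weights of the layers on $P_0(i),\dots,P_J(i)$. Its cost is

$$256(J+1)K/n\le512D(J+1)^2/r\le C\Lambda/r.$$

We claim that $w^{(i)}$ detects every $\Delta\subseteq[n]$ with $i\in\Delta$ and $|\Delta|<2^{J+1}$. The numbers $a_t=|\Delta\cap P_t(i)|$ are nondecreasing, with $a_0\ge1$ and $a_J<2^{J+1}$. Let $t$ be the first level with $a_t<2^{t+1}$. Then $a_t\ge2^t$, because either $t=0$ or $a_t\ge a_{t-1}\ge2^t$. The layer on $P_t(i)$ therefore detects $\Delta\cap P_t(i)$. Its checks lie inside $P_t(i)$, so it detects $\Delta$.

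Now let $z$ be an optimal fractional certificate at $v$. Use the weights $\sum_iz_iw^{(i)}$ together with those of the layers for large sets. Let $M(u)\ne M(v)$ and $\Delta=\Delta(u,v)$. If $|\Delta|\ge2^{J+1}$, the layers for large sets detect it. Otherwise the nested checks that meet $\Delta$ exactly once carry weight at least $\sum_{i\in\Delta}z_i\ge1$. The total cost is at most $C(1+\Lambda\,\mathrm{FC}(M)/r)$.

Finally divide all scales by four. They then sum to at most $n$, so $\Gamma\le n\log Q$, and every cost is multiplied by four. Apply Lemma A.1 to the cheapest of the three choices of weights. □

## C Proof of Theorem 2

This appendix first extracts from bounded regret a bound on the range and a bound on the growth of winning probabilities. It then plays the two against each other.

We use the following form of the inequality of Finner (1992). Let $X_j$ be finitely many independent random elements. Let each of finitely many $Z_u\ge0$ be a function of $(X_j)_{j\in J_u}$, and let $\omega_u\ge0$ satisfy $\sum_{u:\,j\in J_u}\omega_u\le1$ for every $j$. Then

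$$\mathbb E\prod_uZ_u^{\omega_u}\le\prod_u(\mathbb EZ_u)^{\omega_u}. \tag{C.1}$$

On the cube, let $R\le R_k(\Xi)$ denote the supremum of the regret over sequences of losses that read at most $k$ variables each.

**Lemma C.1 (regret bounds the range).** *$R\ge n\log2$ and $R\ge\Gamma$.*

*Proof.* In round $i\le n$, charge $N$ to the value of variable $i$ that the learner makes more likely. One action pays nothing, and the learner pays at least $-\log((1+e^{-N})/2)$ per round. Letting $N\to\infty$ gives the first claim.

For the second, put

$$B(x)=\mathbb E\big[\max_u(x_u+\Xi(u))-\max_u\Xi(u)\big],$$

which is finite for every law. Evaluating the maximum at the previous winner shows that $B(x)-B(x-\ell)\le\langle p(x),\ell\rangle$.

Fix $v$ and an integer $N$, and let $1/\varepsilon$ be an integer. For each $i$, play the loss $\varepsilon\mathbb 1\{u_i\ne v_i\}$ a total of $N/\varepsilon$ times. The action $v$ pays nothing, and $m_t\ge\varepsilon^{-1}(1-e^{-\varepsilon})\langle p(x_t),\ell_t\rangle$. Summing over the rounds and letting $\varepsilon\to0$ gives

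$$R\ge\mathbb E\big[\max_u\Xi(u)-\max_u(\Xi(u)-N|\Delta(u,v)|)\big].$$

As $N\to\infty$, the right side increases to $\mathbb E[\max_u\Xi(u)-\Xi(v)]$. □

If $R<\infty$, we may assume that the tables are integrable. Indeed, subtract from each table its entry at the zero configuration, which changes neither the winner nor $\Gamma$. Each $\Xi(u)$ is then integrable by Lemma C.1, and so are its independent summands by Fubini's theorem.

A bar denotes centering, so that $\bar\Xi=\Xi-\mathbb E\Xi$. Note that $\mathbb E\max_u\bar\Xi(u)\le\Gamma$. For a fixed action $v$, write

$$h_u:=\bar\Xi(u)-\bar\Xi(v).$$

**Lemma C.2 (shifting the thresholds).** *Assume one of the following.*

(i) *$V=\{0,1\}^n$, $k\ge2$, $R<\infty$, $v=0$, and $U=\{e_i:i\in S\}$ with $|S|\le k$.*

(ii) *The number 1 is admissible for $M$, and no action of $U$ has output $M(v)$.*

*Then for all $a,a'>0$,*

$$\Pr[h_u<a\ \ \forall u\in U]\le e^{a+a'}\Pr[h_u\le-a'\ \ \forall u\in U]. \tag{C.2}$$

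*Proof.* Put $\tau=a+a'$ and $\delta_u=a'-\mathbb E[\Xi(u)-\Xi(v)]$. We use scores $x$, depending on a parameter $N$, with $x_v=0$, with $x_u=\delta_u$ on $U$, and with all other entries tending to $-\infty$ as $N\to\infty$. In case (i) take

$$x_u=\sum_{i\in S}\delta_{e_i}u_i-N\sum_{i\notin S}u_i-N\sum_{i<i'}u_iu_{i'},\qquad F=\{u:u_S=0\}.$$

In case (ii) set the other entries to $-N$ and take $F=M^{-1}(M(v))$. Let $P$ and $P'$ be the probabilities that the winner lies in $F$ at the scores $x$ and $x+\tau\mathbb 1_F$. We claim that

$$\big(1+P(e^\tau-1)\big)\big(1-P'(1-e^{-\tau})\big)\ge1. \tag{C.3}$$

In case (ii), add the two instances of (1) that lead from $x$ to $x+\tau\mathbb 1_F$ and back.

In case (i), finitely many nonnegative losses that read at most two variables bring the learner to $x$, up to an additive constant. Then alternate the losses $\tau\mathbb 1_{V\setminus F}$ and $\tau\mathbb 1_F$, which read only $S$. Each pair of rounds costs every action $\tau$ and restores the learner's distribution. It costs the learner $\tau$ minus the logarithm of the left side of (C.3). If (C.3) failed, the regret would be unbounded.

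Expanding (C.3) gives $P(e^\tau-1)\ge P'(1-e^{-\tau})$, that is, $P'\le e^\tau P$. As $N\to\infty$, the winner lies in $U\cup\{v\}$ with probability tending to one, and $F$ meets this set only in $v$. Whatever the rule for ties,

$$\limsup P\le\Pr[h_u\le-a'\ \forall u\in U],\qquad\liminf P'\ge\Pr[h_u<a\ \forall u\in U].$$

This proves (C.2). □

Say that $u$ *touches* factor $j$ if $\Delta(u,v)\cap S_j\ne\emptyset$. The variable $h_u$ depends only on the tables of the factors that $u$ touches.

**Lemma C.3 (two bounds on the fluctuation).** *Let $V$ be a product and let $\bar m\ge1$ be an integer. Let $\mu$ be a distribution on $V\setminus\{v\}$ under which every factor is touched with probability at most $1/\bar m$. Put $\lambda=\sum_u\mu(u)\,\mathbb Eh_u^+$.*

(a) *$\Gamma\ge\bar m\lambda/e$.*

(b) *If $1\le m\le\bar m$ and (C.2) holds for every set $U$ of at most $m$ actions in the support of $\mu$, then $\lambda\ge m/23$.*

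*Proof.* (a) Draw $u^1,\dots,u^{\bar m}$ independently from $\mu$. Let $q_j\le1/\bar m$ be the probability that one draw touches factor $j$. Toss an independent coin for each factor, with success probability $e^{-1}(1-q_j)^{-(\bar m-1)}\le1$. *Assign* factor $j$ to draw $l$ if $u^l$ is the only draw that touches it and its coin succeeds. Put

$$g_l=\sum_{j\text{ assigned to }l}\big(\bar f_j(u^l_{S_j})-\bar f_j(v_{S_j})\big).$$

Given $u^l$ and the tables, each factor that $u^l$ touches is assigned to $l$ with probability exactly $1/e$. The conditional mean of $g_l$ is thus $h_{u^l}/e$, and Jensen's inequality gives $\mathbb Eg_l^+\ge\lambda/e$.

Call draw $l$ *accepted* if $g_l>0$. Form a hybrid $\hat u$ by giving each variable its value in the first accepted draw that differs from $v$ there, and its value in $v$ if there is no such draw. This is an action because $V$ is a product.

On a factor assigned to $l$, the hybrid agrees with $u^l$ if $l$ is accepted, and with $v$ otherwise. Given the draws and the coins, the unassigned tables are centered and independent of $\hat u$. Therefore

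$$\Gamma\ge\mathbb E\big[\bar\Xi(\hat u)-\bar\Xi(v)\big]=\sum_l\mathbb Eg_l^+\ge\bar m\lambda/e.$$

(b) Fix $a>6\lambda$, and define the random fractions

$$\psi=\mu\{u:h_u<a\},\qquad\varphi=\mu\{u:h_u\le-a\}.$$

Each $h_u$ is centered, so its positive and negative parts have equal means. Markov's inequality gives $\mathbb E\psi\ge5/6$ and $\mathbb E\varphi\le1/6$.

Average (C.2), with $a'=a$, over the set $U$ of $m$ independent draws from $\mu$. This gives $\mathbb E\psi^m\le e^{2a}\,\mathbb E\varphi^m$. The left side is at least $(5/6)^m$ by Jensen's inequality.

For the right side use $\varphi\le e^{\varphi-1}$, and apply (C.1) with $Z_u=\exp(\mathbb 1\{h_u\le-a\})$ and $\omega_u=m\mu(u)$. The exponents at any one factor sum to at most $m/\bar m\le1$. Hence

$$\mathbb E\varphi^m\le e^{-m}\prod_u\big(1+(e-1)\Pr[h_u\le-a]\big)^{m\mu(u)}\le\exp\Big(-m+\frac{(e-1)m}6\Big).$$

It follows that $2a\ge m\big(1-\frac{e-1}6-\log\frac65\big)\ge0.53\,m$. Letting $a\downarrow6\lambda$ gives $\lambda\ge m/23$. □

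*Proof of Theorem 2.* (a) Lemma C.1 gives the term $n\log2$, which also settles $k=1$. Assume $k\ge2$ and $R<\infty$. Take $v=0$ and let $\mu$ be uniform on $e_1,\dots,e_n$. A factor is touched with probability at most $r/n$. By Lemma C.2(i), Lemma C.3 applies with $\bar m=\lfloor n/r\rfloor$ and $m=\min\{k,\bar m\}$. Thus $R\ge\Gamma\ge m\bar m/(23e)\ge m\bar m/63$.

(b) Assume $\mathrm{FC}(M)\ge r$, since otherwise the bound is zero. For the noise $\kappa\Xi$ the number 1 is admissible and the range is $\kappa\Gamma$. Let $v$ attain $\mathrm{FC}(M)$. Linear programming duality gives weights on the actions of other outputs, with total $\mathrm{FC}(M)$, such that the actions differing from $v$ at any one variable have weight at most one. Normalize these weights to a distribution $\mu$. A factor is then touched with probability at most $r/\mathrm{FC}(M)$. Lemmas C.2(ii) and C.3, with $m=\bar m=\lfloor\mathrm{FC}(M)/r\rfloor$, give the claim. □

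## D Proof of Theorem 3

Keep the notation of Appendix C, with $v=0$ and $h_i:=h_{e_i}$, and assume $R<\infty$. Let $\sigma_i^*$ be the largest scale of a factor containing $i$, or zero if there is none. The variable $h_i$ is a sum of independent standard logistic variables with coefficients $\sigma_j$, one for each factor containing $i$.

We first bound the range. Visit the factors in order of decreasing scale. At factor $j$, set its $n_j$ variables that are still unset so as to maximize $f_j$. The entry chosen is the largest of $2^{n_j}$ Gumbels that are independent of the earlier choices. Its mean therefore exceeds that of a fixed entry by $\sigma_jn_j\log2$. With Lemma C.1,

$$R\ge\Gamma\ge\log2\sum_j\sigma_jn_j=\log2\sum_i\sigma_i^*. \tag{D.1}$$

Next, fix $a$ so large that the left side of (C.2) is positive. For $k\ge2$ and every $S$ with $|S|\le k$, this gives a constant $c_S>0$ such that

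$$\Pr[h_i\le-a'\ \ \forall i\in S]\ge c_Se^{-a'}\qquad\text{for all }a'>0. \tag{D.2}$$

*Proof of (a).* Take $S=[n]$. By (D.2), every $\sigma_i^*$ is positive. For $\nu\in(0,1)$ the mean of $e^{-\nu h_i/\sigma_i^*}$ is finite, so $\Pr[h_i\le-a']=O(e^{-\nu a'/\sigma_i^*})$. Apply (C.1) to the indicators of these events with exponents $1/r$. The left side of (D.2) is then

$$O\Big(\exp\Big(-\frac{\nu a'}r\sum_i\frac1{\sigma_i^*}\Big)\Big).$$

Letting $a'\to\infty$ and then $\nu\uparrow1$ gives $\sum_i1/\sigma_i^*\le r$. By the Cauchy–Schwarz inequality $\sum_i\sigma_i^*\ge n^2/r$, and (D.1) gives the lower bound.

When $r$ divides $n$, disjoint blocks make the cube a product of $n/r$ variables with $2^r$ values each. At unit scale the range is $n\log2$, and the theorem of Anonymous (2026) quoted in Section 2 bounds the temperature by $n/r$. By (2), the same noise at scale $n/r$ attains the lower bound. □

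*Proof of (b).* The case $k=1$ follows from Lemma C.1, so let $k\ge2$. Put $\bar\sigma=6R/n$ and $\lambda_i=\mathbb Eh_i^+$.

By (D.1), at most $n/4$ variables have $\sigma_i^*>\bar\sigma$. By Lemma C.3(a) with $\bar m=\lfloor n/r\rfloor\ge n/(2r)$, the average of the $\lambda_i$ is at most $2erR/n$. So at most $n/4$ variables have $\lambda_i>4r\bar\sigma$. Call the remaining variables *good*. There are at least $n/2$ of them.

The logistic law has variance $\pi^2/3$ and kurtosis $4.2$, so $\mathbb Eh_i^4\le4.2(\mathbb Eh_i^2)^2$. Hölder's inequality then gives

$$\lambda_i=\tfrac12\mathbb E|h_i|\ge0.4\Big(\sum_{j:\,i\in S_j}\sigma_j^2\Big)^{1/2}.$$

Call a factor *large* if $\sigma_j\ge\bar\sigma/r$. By the last display, a good variable lies in at most $100r^4$ large factors.

Select each good variable independently with probability $\rho=k/(4n)\le1/(4r^2)$. Discard a selected variable if it shares a large factor with at least four other selected variables. Given that it was selected, this has probability at most $100r^4(r\rho)^4<1/2$. So some outcome leaves at least $k/16$ variables. Keep a set $S$ of them with $k/16\le|S|\le k$.

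A large factor that meets $S$ has scale at most $\bar\sigma$ and contains at most four elements of $S$. Any other factor that meets $S$ has scale below $\bar\sigma/r$. Hence $\sigma_j|S\cap S_j|\le4\bar\sigma$ for every $j$.

In $-\sum_{i\in S}h_i$, the only Gumbels with positive coefficients are those of the zero configurations, and their coefficients are $\sigma_j|S\cap S_j|$. A standard Gumbel $\xi$ has $\mathbb Ee^{\nu\xi}<\infty$ for every $\nu<1$. Therefore $\exp(-\sum_{i\in S}h_i/(5\bar\sigma))$ has finite mean, and the left side of (D.2) is $O(e^{-a'|S|/(5\bar\sigma)})$. Letting $a'\to\infty$ gives

$$k/16\le|S|\le5\bar\sigma=30R/n,$$

so $R\ge nk/480$. □
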